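\documentclass[11pt]{elsarticle}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\thetahat}{\widehat{\theta}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\emb}{emb}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\wt}{wt}

\begin{document}
\begin{frontmatter}
\title{The iteration complexity of robust regression:\\ Newton's method needs quadratically many samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The number of iterations needed for outlier-robust regression is studied. On clean Gaussian data in $p$ dimensions, one Newton step solves least squares once the sample size $n$ is large compared to $p$. An arbitrarily small constant fraction of outliers is shown to remove this advantage until $n$ is nearly $p^2$. For $n\le p^{2-\gamma}$, every method built from robust vector means and spectrally accurate matrix means of arbitrary statistics has worst-case error at least $\frac12\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^T$ after $T$ iterations, where $\kappa$ is the condition number. Robust gradient descent with momentum attains this rate, and one robust Newton step suffices when $n\gg p^2$. Thus no Hessian estimate of this kind interpolates between the two methods. A second lower bound allows direct access to the data: contamination raises the degree of a successful polynomial estimator from linear to exponential in $\sqrt\kappa$. As a consequence, a Gaussian regression problem is obtained which robust gradient descent solves in polynomial time, while polynomials of degree $p^{c}$ do asymptotically no better than the zero estimator.
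\end{abstract}
\end{frontmatter}

\section{Introduction}

A general way to protect an estimator against outliers is to make the algorithm that computes it robust. Each step of an iterative method for risk minimization averages some quantities over the data, and each average can be replaced by a robust mean estimate. Prasad et al.~\cite{prasad} did this for gradient descent. With a fraction $\epsilon$ of outliers, their method reaches error about $\sqrt\epsilon$ in $O(\log\frac1\epsilon)$ iterations. Ioannou, Pydi, and Loh~\cite{ipl} also estimated the Hessian robustly and reduced the count to $O(\log\log\frac1\epsilon)$, at the price of a poor dependence on the dimension $p$. They asked whether better Hessian estimators or quasi-Newton methods could avoid this price. More generally, they asked which Hessian estimate, interpolating between their method and gradient descent, reaches a given accuracy in the fewest iterations.

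We answer this question for linear regression with Gaussian covariates. This is the most favorable case for second-order methods, since the risk is quadratic. We allow a method to estimate, in each iteration, the means of polynomially many arbitrary vector or matrix statistics. Let $\kappa$ be the condition number of the covariates, and put
\begin{equation*}
q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\end{equation*}
Fix an accuracy $\eta$, a sufficiently small $\epsilon>0$, and $\gamma>0$. As $p\to\infty$, the optimal number of iterations with $n$ samples is as follows, where $o(1)$ refers to $\eta\to0$:
\begin{center}
\begin{tabular}{l|cc}
 & $p\ll n\le p^{2-\gamma}$ & $n\gg p^2$\\ \hline
no outliers & $1$ & $1$\\
a fraction $\epsilon$ of outliers & $(1+o(1))\log(1/\eta)/\log(1/q)$ & $1$
\end{tabular}
\end{center}
The lower left entry is of order $\sqrt\kappa\log\frac1\eta$, and robust gradients alone attain it. Our main result, Theorem~\ref{ThmIter}, is the matching lower bound. Below the threshold $p^2$, second-order information does not improve even the leading constant, and quadratic convergence is impossible. The first row shows that the outliers are responsible.

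We then prove a lower bound that involves no model of mean estimation. Theorem~\ref{ThmPoly} shows that for $n\le p^{2-\gamma}$, a polynomial in the raw data needs degree $\exp(c\gamma\sqrt\kappa\log\frac1\eta)$ to reach accuracy $\eta$. Hence an arithmetic circuit of any size needs order $\sqrt\kappa\log\frac1\eta$ layers of multiplications, whereas $O(\log\kappa+\log\log\frac1\eta)$ layers suffice on clean data. Lower bounds for low-degree polynomials are widely read as evidence of computational hardness. Our bound shows that this reading fails for a standard problem that gradient descent solves (Corollary~\ref{CorLow}).

Both theorems use one construction. The clean covariance is a tridiagonal matrix in a hidden basis $v_1,\dots,v_r$. The outliers raise the covariance to exactly the identity, so the ordinary Hessian reveals nothing. The outliers that mask the entry joining $v_j$ to $v_{j+1}$ can be recognized only after $v_j$ has been found.

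\subsection{Related Work}

Robust first-order methods were introduced in~\cite{prasad,sever}. Jambulapati et al.~\cite{jlst} obtained running time $\widetilde O(np\sqrt\kappa)$ for robust regression by acceleration, and Adil et al.~\cite{adil} gave a fast algorithm with subquadratic sample size for Gaussian covariates when $\epsilon\kappa$ is small. Our upper bounds are routine and are included for comparison.

The closest lower bounds are those of Diakonikolas, Kane, and Stewart~\cite{dks17} for robust covariance estimation in spectral norm, and those of~\cite{dks19,adil} for regression. From them we take the idea of using outliers to restore the variance in a hidden direction, and the threshold $p^2$ appears there as well. Those results show that certain accuracies are out of reach. They do not bound the number of iterations needed for an accuracy that is within reach. Our tridiagonal matrix is the classical hard instance for first-order methods~\cite{nesterov}, which a single exact Hessian would solve. Dagan and Feldman~\cite{df} proved that one round of statistical queries~\cite{kearns} does not suffice for convex linear models, and asked about several rounds. As they note, clean least squares does need only one round.

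The low-degree framework for estimation is due to Schramm and Wein~\cite{sw}. We use their idea of bounding a polynomial's norm through an additive Gaussian component, together with the reduction to invariant polynomials indexed by graphs~\cite{mw,kmw}. Known failures of low-degree predictions involve, for example, lattice reduction~\cite{zswb}, decoding of algebraic codes~\cite{bhjk}, broadcasting on trees~\cite{km}, and robust subspace recovery~\cite{jv}. In our example the successful algorithm is a gradient method that tolerates both Gaussian noise and arbitrary outliers.

\subsection{Outline}

Section~\ref{SecBack} defines the model and records the upper bounds. Section~\ref{SecMain} presents the hard instance and the two lower bounds. Section~\ref{SecApp} applies them to logistic regression and to the low-degree heuristic, and Section~\ref{SecDisc} discusses limitations. Proofs are in the appendices.

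\subsection{Notation}

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, and regard vectors as matrices with one column. For a random matrix $F$, let $\|F\|_{L^\nu}=(\E\|F\|_2^\nu)^{1/\nu}$. The letters $c,C$ denote universal positive constants that may vary between occurrences. The orthonormal Hermite polynomials are $h_k$. For a multi-index $\alpha$, we write $h_\alpha(x)=\prod_ih_{\alpha_i}(x_i)$, $|\alpha|=\sum_i\alpha_i$, and $\alpha!=\prod_i\alpha_i!$.

\section{Background}
\label{SecBack}

\subsection{Regression under Huber Contamination}

Let $p\ge3$ and $\kappa\ge2$. Under the clean distribution $P$, an observation $z=(x,y)\in\real^p\times\real$ satisfies
\begin{equation}
\label{EqnModel}
x\sim \mathcal N(0,\Sigma),\quad y=x^T\theta^*+w,\qquad \kappa^{-1}I\preceq\Sigma\preceq I,\quad\|\theta^*\|_2\le1,
\end{equation}
where $w\sim \mathcal N(0,\sigma^2)$ is independent of $x$ and $\sigma\le1$. Both $\Sigma$ and $\theta^*$ are unknown. The data come from $P_\epsilon=(1-\epsilon)P+\epsilon Q$, where $Q$ is arbitrary and $\epsilon\le\frac12$.

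\subsection{Iterative Methods Based on Mean Estimates}

Fix a budget $N$. A \emph{statistic} is a measurable matrix-valued function $\phi(z)$ with at most $N$ rows and columns and with $\|\phi(z)\|_2\le1$. For a distribution $P'$, put $\bar\phi=\phi-\E_{P'}\phi$ and
\begin{equation*}
\sd_{P'}(\phi)^2=\max\left\{\|\E_{P'}\bar\phi\bar\phi^T\|_2,\ \|\E_{P'}\bar\phi^T\bar\phi\|_2\right\}.
\end{equation*}
For a vector statistic, this is $\tr\Cov_{P'}(\phi)$.

\begin{definition}
\label{DefMethod}
A \emph{robust mean} of a vector statistic $\phi$ is any $M$ with
\begin{equation}
\label{EqnRobust}
\|M-\E_P\phi\|_2\le\sqrt{\epsilon\|\Cov_P(\phi)\|_2}+\frac{\sd_P(\phi)}{\sqrt n}+\frac1N.
\end{equation}
A \emph{plain mean} of a matrix statistic $\phi$ is any $M$ with
\begin{equation}
\label{EqnPlain}
\|M-\E_{P_\epsilon}\phi\|_2\le\frac{\sd_{P_\epsilon}(\phi)}{\sqrt n}+\frac1N.
\end{equation}
In each iteration, a \emph{method} chooses up to $N$ statistics and receives a mean of the requested kind for each. Its choices and its output are arbitrary randomized functions of the earlier answers.
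\end{definition}

Up to constants and the confidence level, \eqref{EqnRobust} is the guarantee of the optimal robust mean estimators for distributions with finite covariance~\cite{dl,dkp}. Inequality~\eqref{EqnPlain} is the leading term of the matrix Bernstein inequality and of Minsker's heavy-tailed version~\cite{minsker}, with the logarithm removed. Plain means make the model stronger than the usual statistical query model, since they give a covariance matrix in spectral norm from order $p$ samples.

The definition covers procedures that rely on their mean estimates only through these guarantees. These include robust gradient descent, the robust Newton method of~\cite{ipl}, which takes a robust mean of the flattened Hessian, and quasi-Newton or sketched variants. A pass of a spectral outlier filter, or an exact weighted least squares solve as in~\cite{sever}, costs $O(1)$ iterations. Higher derivatives and statistics unrelated to the loss are allowed too.

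\subsection{Benchmark Methods}

The following result is proved in \ref{AppRest}.

\begin{proposition}
\label{PropUpper}
Let $n\ge p$ and $N\ge(n\kappa)^C$. In model~\eqref{EqnModel}, the following bounds on $\|\thetahat-\theta^*\|_2$ are attainable for all valid answers.
\begin{enumerate}
\item[(a)] If $\epsilon=0$, one Newton step gives $C\kappa\sqrt{p/n}$.
\item[(b)] One robust Newton step gives $C\kappa(\sqrt\epsilon+p/\sqrt n)$.
\item[(c)] $T$ robust gradient steps with momentum give $(2T+1)q^T+C\kappa^{3/2}(\sqrt\epsilon+\sqrt{p/n})$.
\end{enumerate}
\end{proposition}

\section{Lower Bounds}
\label{SecMain}

\subsection{The Hard Instance}
\label{SecInst}

Let $2\le r\le p$ and $d=\lfloor p/r\rfloor$. Choose $r$ disjoint blocks of $d$ coordinates, and let $v_j$ be a unit vector supported on block $j$. Put $a=q/(1+q)^2=(1-\kappa^{-1})/4$, and define in $\real^r$
\begin{equation*}
\delta_j=e_j+e_{j+1}\ \ (j<r),\qquad\delta_r=\sqrt{1+q}\,e_r,\qquad S=I-a\sum_{j=1}^r\delta_j\delta_j^T.
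\end{equation*}
Let $\vartheta$ be the unit vector in the direction of $(q,q^2,\dots,q^r)$. Then
\begin{equation}
\label{EqnS}
\kappa^{-1}I\preceq S\preceq\Big(1-\frac1{8r^2}\Big)I,\qquad(S\vartheta)_j=0\ \text{ for }j\ge2.
\end{equation}
The lower bound holds because $\sum_j\delta_j\delta_j^T$ has row sums at most $4$. The upper bound follows from $a\ge\frac18$ and $|u_i|\le\sum_j|\delta_j^Tu|$ for $u\in\real^r$. The last claim is the identity $1-2a=a(q+q^{-1})$.

Let $\lambda=\sqrt{r/\epsilon}$. Let $\zeta_1,\dots,\zeta_r$ equal $\pm\lambda$ with probability $\epsilon/(2r)$ each and $0$ otherwise, so that they have variance $1$. Let $g\sim \mathcal N(0,S)$, and let $x^\perp$ be standard Gaussian on the orthogonal complement of the $v_j$. With all of these and $w$ independent, let $P_\epsilon$ be the law of $(x,y)$, where
\begin{equation}
\label{EqnInst}
s=g+\sqrt a\sum_j\zeta_j\delta_j,\qquad x=\sum_js_jv_j+x^\perp,\qquad y=\vartheta^Tg+w.
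\end{equation}
Let $P$ be the law obtained by setting $\zeta=0$. It satisfies~\eqref{EqnModel} with $\theta^*=\sum_j\vartheta_jv_j$. Since $\zeta=0$ with probability at least $1-\epsilon$, the law $P_\epsilon$ is a Huber contamination of $P$. Under $P_\epsilon$, the covariance of $x$ is the identity. Finally, if $r=2T$, then
\begin{equation}
\label{EqnTailMass}
\sum_{j>T}\vartheta_j^2=q^{2T}\sum_{j\le T}\vartheta_j^2\ge\frac{q^{2T}}2.
\end{equation}

\subsection{Iterative Methods}

\begin{theorem}
\label{ThmIter}
There is a universal constant $C_0$ with the following property. Let $T\ge1$, $N\ge\max\{p,\kappa\}$, and $N^{-3}\le\sigma\le1$, and suppose
\begin{equation}
\label{EqnCond}
1\le n\le p^2\left(\frac{\epsilon}{T\log N}\right)^{C_0}.
\end{equation}
For every method with $T$ iterations, there are a model~\eqref{EqnModel}, a contaminating distribution $Q$, and a rule for giving valid answers such that, with probability at least $0.99$,
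\begin{equation*}
\|\thetahat-\theta^*\|_2\ge\frac12\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^T.
\end{equation*}
\end{theorem}

The proof is given in \ref{AppIter}. Together with Proposition~\ref{PropUpper}, the theorem yields the table in the introduction.

\begin{remark}
For $n\le p^{2-\gamma}$, condition~\eqref{EqnCond} allows $T$, $1/\epsilon$, and $\log N$ to be as large as $p^{c\gamma}$. So the lower bound can be a power of $p$, and it holds for far more than polynomially many statistics.
\end{remark}

\begin{remark}
For fixed $\kappa$, error $O(\sqrt\epsilon)$ requires order $\log\frac1\epsilon$ iterations under~\eqref{EqnCond}. The sample size condition in~\cite{ipl} contains a term of order $\epsilon p^2$. Theorem~\ref{ThmIter} shows that no choice of Hessian estimate covered by Definition~\ref{DefMethod} can lower the power of $p$ and keep the $\log\log\frac1\epsilon$ count. The conjugate gradient variant proposed in~\cite{ipl} may use few outer steps, but its total number of inner steps is subject to our bound.
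\end{remark}

\subsection{Polynomial Estimators}

We now let the estimator see $n$ independent samples from $P_\epsilon$. It may depend on every feature of the construction except $v_1,\dots,v_r$. The outlying shifts in~\eqref{EqnInst} are bounded, so the next result does not come from the sensitivity of polynomials to huge inputs.

\begin{theorem}
\label{ThmPoly}
There is a universal constant $c>0$ with the following property. Consider~\eqref{EqnInst} with $\sigma=1$ and with the $v_j$ independent and uniform on the unit spheres of their blocks. Let $0<\gamma\le1$, $1\le T<r$, and $D\ge1$, and suppose
\begin{equation*}
n\le p^{2-\gamma},\qquad D\le(1+\gamma/8)^T,\qquad D\kappa r/\epsilon\le p^{c\gamma}.
\end{equation*}
If the coordinates of $\thetahat$ are polynomials of degree at most $D$ in the samples, then
\begin{equation*}
\E\|\thetahat-\theta^*\|_2^2\ge(1-p^{-\gamma/8})\sum_{j>T}\vartheta_j^2.
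\end{equation*}
For $r=2T$, the right side is at least $q^{2T}/4$.
\end{theorem}

The proof is given in \ref{AppPoly}.

\begin{remark}
Consider computations that alternate arbitrary affine maps with layers of pairwise products. A matrix multiplication takes one layer, and $\ell$ layers produce degree at most $2^\ell$. Fix $\kappa$, $\epsilon$, and a small $\eta$, and let $p\to\infty$ with $p\ll n\le p^{2-\gamma}$. By Theorem~\ref{ThmPoly}, root mean squared error $\eta$ requires $\ell\ge c\gamma\sqrt\kappa\log\frac1\eta$. On clean data, Newton's iteration $W\leftarrow2W-W\widehat\Sigma W$ for the inverse of the sample covariance squares the residual $I-W\widehat\Sigma$ at every step. Starting from $W=I$, it needs only $O(\log\kappa+\log\log\frac1\eta)$ layers.
\end{remark}

\section{Applications}
\label{SecApp}

Both results of this section are proved in \ref{AppRest}.

\subsection{Logistic Regression}

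The outliers in~\eqref{EqnInst} affect only the covariates, and the noise in Theorem~\ref{ThmIter} may be very small. The bound therefore passes to nonlinear responses.

\begin{corollary}
\label{CorLogistic}
Theorem~\ref{ThmIter} remains true, with a larger $C_0$, if the response in~\eqref{EqnModel} is a binary label with $P(y=1\mid x)=1/(1+e^{-x^T\theta^*})$.
\end{corollary}

\subsection{The Low-Degree Heuristic}

The low-degree heuristic interprets the failure of polynomials of degree $p^c$ as evidence that time exponential in a power of $p$ is needed.

\begin{corollary}
\label{CorLow}
Consider the model of Theorem~\ref{ThmPoly} with $r=\lceil\log^2p\rceil$, $\kappa=r^2$, $\epsilon=\kappa^{-4}$, and $p\log^{20}p\le n\le p^{3/2}$. For a universal $c'>0$, every polynomial estimator of degree at most $p^{c'}$ has mean squared error at least $1-o(1)$, while $\|\theta^*\|_2=1$. Robust gradient descent with momentum runs in polynomial time and has mean squared error $o(1)$.
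\end{corollary}

The reason is that each robust step is nonlinear in the previous iterate. Its cost in time is additive, but its cost in degree is multiplicative, and Theorem~\ref{ThmPoly} shows that this growth cannot be avoided.

\section{Discussion}
\label{SecDisc}

We have shown that the benefit of second-order information in robust regression appears at $n=p^{2\pm o(1)}$. Below this threshold, the classical rate of first-order optimization is optimal among methods that may estimate any statistics they like.

Both lower bounds concern restricted classes of algorithms. Theorem~\ref{ThmIter} assumes worst-case answers within the stated tolerances, and the depth bound from Theorem~\ref{ThmPoly} stops growing at order $\log p$. We have not optimized the power of $\epsilon$ in~\eqref{EqnCond}, so the location of the threshold is open when $\epsilon$ is polynomially small in $p$. It also remains to determine how far the threshold moves when the covariates have only a few bounded moments.

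\appendix

\section{Proof of Theorem~\ref{ThmIter}}
\label{AppIter}

Take $r=2T$, and let the entries of each $v_j$ on its block be independent and uniform on $\{\pm d^{-1/2}\}$. For large constants $C_1$ and $C_2$, put
\begin{equation*}
B=\frac{5r}{\sqrt\epsilon},\qquad\nu=10\log N,\qquad k_0=\lceil C_1B^4\log N\rceil,\qquad\rho=C_2B\nu^{3/2}\sqrt{rk_0}\,p^{-1/4}.
\end{equation*}
If $C_0$ is large, then~\eqref{EqnCond} gives $\rho^4\le c/\sqrt n$ with $c$ as small as we wish. In particular, $\rho$ is small, $p$ is large, and $d\ge20k_0$.

Fix an iteration $t\le T$ and the vectors $v_1,\dots,v_{t-1}$. Let $P'$ denote either $P$ or $P_\epsilon$. Call the coordinates in blocks $t,\dots,r$ \emph{hidden}, and call the other coordinates of $z$, including $y$, \emph{visible}. Let $P_0$ be the law under which the visible coordinates are distributed as under $P'$ and the hidden coordinates are independent standard Gaussians. This law does not depend on $v_t,\dots,v_r$. We write $\E_0$ for its expectation.

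\subsection{Hermite Coefficients}

For $m=(m_t,\dots,m_r)$, define
\begin{equation*}
c_m=\E_{P'}[h_m(s_{\ge t})\mid y,s_{<t}].
\end{equation*}
Call $m$ \emph{remote} if $m_j>0$ for some $j>t$.

\begin{lemma}
\label{LemCoef}
\begin{enumerate}
\item[(a)] If $m$ is remote, then $c_m=0$ when $P'=P_\epsilon$ and $|m|\le3$, and when $P'=P$ and $|m|=1$.
\item[(b)] For $k\ge1$, the variable $\bar c_k=(\sum_{|m|=k}c_m^2)^{1/2}$ satisfies $\|\bar c_k\|_{L^\nu}\le(B\sqrt\nu)^k$.
\item[(c)] The likelihood ratio $L=dP'/dP_0$ satisfies $\log\E_0L^2\le CB^4\log N$, and
\begin{equation}
\label{EqnL}
L=\sum_mc_m\prod_{j\ge t}h_{m_j}(v_j^Tx)\quad\text{in }L^2(P_0).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Condition on $\mathcal G=(y,g_{<t},\zeta_{<t})$, which determines $(y,s_{<t})$. Since $S$ is tridiagonal and $(S\vartheta)_j=0$ for $j\ge2$, the vector $g_{>t}$ is uncorrelated with $(y,g_{<t})$. Conditioning therefore changes only the mean and the variance of $g_t$ in the Gaussian law of $g_{\ge t}$. For $\xi\in\real^r$ supported on $\{t,\dots,r\}$, it follows that
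\begin{equation}
\label{EqnGen}
\E\big[e^{\xi^Ts-\|\xi\|_2^2/2}\mid\mathcal G\big]=e^{\mu\xi_t-\beta\xi_t^2/2}\prod_{j\ge t}\Psi(\sqrt a\,\delta_j^T\xi),\qquad\Psi(u)=e^{-u^2/2}\,\E e^{u\zeta_1},
\end{equation}
where $\mu$ and $\beta$ do not depend on $\xi$. The coefficient of $\xi^m$ on the left is $\E[h_m(s_{\ge t})\mid\mathcal G]/\sqrt{m!}$. Under $P_\epsilon$ we have $\Psi(u)=1+O(u^4)$, and under $P$ we have $\Psi(u)=1+O(u^2)$. Hence the terms of degree at most $3$, respectively $1$, involve only $\xi_t$.

(b) Given $\mathcal G$ and all of $\zeta$, the vector $s_{\ge t}$ is Gaussian with some mean $\mu'$ and covariance $S'\preceq I$. Let $W=\mu'+\mathrm i(I-S')^{1/2}g'$ for an independent standard Gaussian $g'$. Comparing generating functions gives $c_m=\E[W^m\mid y,s_{<t}]/\sqrt{m!}$. Therefore
\begin{equation*}
\bar c_k\le\E[\|W\|_2^k\mid y,s_{<t}]/\sqrt{k!}.
\end{equation*}
Since $\|s-g\|_2\le\lambda\sqrt r$, Jensen's inequality gives $\|W\|_{L^{k\nu}}\le\|s\|_{L^{k\nu}}+\|g'\|_{L^{k\nu}}\le3\lambda\sqrt{rk\nu}$. Now use $k^k\le e^kk!$.

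(c) The ratio $L$ is the conditional density of $s_{\ge t}$ given $(y,s_{<t})$, divided by the standard Gaussian density. That conditional density is a mixture of Gaussian densities with covariance $S'$. The inverse of $S'$ is a principal submatrix of $S^{-1}+\sigma^{-2}\vartheta\vartheta^T$. Using~\eqref{EqnS} and a Gaussian integral,
\begin{equation*}
\E_0L^2=\E_{P'}L\le(\kappa+\sigma^{-2})^{r/2}\,\E_{P'}e^{\|s\|_2^2/2}\le\big(8r^2(\kappa+\sigma^{-2})\big)^{r/2}e^{4r^3\lambda^2}.
\end{equation*}
This proves the bound, and~\eqref{EqnL} is the Hermite expansion of $L$.
\end{proof}

\subsection{Polynomials in the Hidden Signs}

We need a bound for matrix polynomials in random signs. It follows from the iterated noncommutative Khintchine inequality of Haagerup and Pisier~\cite{hp}.

\begin{lemma}
\label{LemChaos}
Let $\omega$ consist of at most $p$ independent uniform signs, and write $\omega^U=\prod_{i\in U}\omega_i$. For $u\ge0$ and matrices $A_U$ with at most $N$ rows and columns, indexed by sets of size $u$,
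\begin{equation*}
\Big\|\sum_U\omega^UA_U\Big\|_{L^\nu}\le(C\sqrt\nu\,p^{1/4})^u\,V,\qquad V^2=\max\Big\{\Big\|\sum_UA_UA_U^T\Big\|_2,\Big\|\sum_UA_U^TA_U\Big\|_2\Big\}.
\end{equation*}
If the $A_U$ are vectors, the bound improves to $\nu^{u/2}V$.
\end{lemma}

\begin{proof}
The vector case is Bonami's hypercontractive inequality~\cite{odonnell}, applied to each coordinate. For matrices, let $u\ge1$ and color the signs independently and uniformly with $u$ colors. Our polynomial is $u^u/u!\le e^u$ times the average, over colorings, of its restriction to sets containing every color. It thus suffices to bound such a restriction, which is linear in the signs of each color.

The noncommutative Khintchine inequality~\cite{lp} states, for the Schatten norm $S_\nu$, that
\begin{equation*}
\Big(\E\Big\|\sum_i\omega_iM_i\Big\|_{S_\nu}^\nu\Big)^{1/\nu}\le C\sqrt\nu\left(\big\|[M_1\ M_2\ \cdots]\big\|_{S_\nu}+\big\|[M_1^T\ M_2^T\ \cdots]\big\|_{S_\nu}\right).
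\end{equation*}
Apply it once for each color. The result is $(C\sqrt\nu)^u$ times a sum of $2^u$ Schatten norms of block matrices. In each of these, $j$ of the colors index the block rows, the others index the block columns, and every $A_U$ appears at most once. Each block row and each block column has spectral norm at most $V$. So the whole matrix has spectral norm at most $\min\{p^{j/2},p^{(u-j)/2}\}V\le p^{u/4}V$. Its rank is at most $N^{u+1}$, so its Schatten norm is larger by a factor of at most $e^{u+1}$.
\end{proof}

Let $\omega$ now be the signs of the entries of $v_t,\dots,v_r$. For a multi-index $\alpha$ on the hidden coordinates, let $m(\alpha)$ list its degrees in the blocks. Let $\mathrm{odd}(\alpha)$ be the set of coordinates at which $\alpha$ is odd. For a unit vector $v$, we have $h_k(v^Tx)=\sum_{|\alpha|=k}\sqrt{k!/\alpha!}\,v^\alpha h_\alpha(x)$. Hence the terms of~\eqref{EqnL} with $|m|=k$ sum to $\sum_U\omega^U\ell_{k,U}$, where
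\begin{equation*}
\ell_{k,U}=d^{-k/2}\sum_{|\alpha|=k,\ \mathrm{odd}(\alpha)=U}\sqrt{\frac{m(\alpha)!}{\alpha!}}\;c_{m(\alpha)}\,h_\alpha(x).
\end{equation*}
The functions $\ell_{k,U}$ do not depend on $\omega$, and they vanish unless $k-|U|$ is even and nonnegative. For a bounded matrix-valued function $\phi$, we obtain
\begin{equation}
\label{EqnExpand}
\E_{P'}\phi=\sum_{k\le k_0}\sum_U\omega^U\,\E_0[\phi\,\ell_{k,U}]+R(\phi),
\end{equation}
where the term $k=0$ is $\E_0\phi$, and $R(\phi)$ collects the degrees above $k_0$.

\begin{lemma}
\label{LemTerms}
Fix a function $\phi$ with at most $N$ rows and columns and $\|\phi\|_2\le2$. Let $1\le k\le k_0$ and $0\le u\le k$. Let $F$ be the sum of $\omega^U\E_0[\phi\,\ell_{k,U}]$ over any fixed family of sets of size $u$.
\begin{enumerate}
\item[(a)] If $\E_0\phi=0$, then $\|F\|_{L^\nu}\le\rho^k\sd_{P_0}(\phi)$.
\item[(b)] If in addition $\phi$ is a vector, then $\|F\|_{L^\nu}\le\rho^{k+u}\sd_{P_0}(\phi)$.
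\item[(c)] If $\phi$ takes values in $[0,1]$ and $\E_0\phi\ge N^{-3}$, then $\|F\|_{L^\nu}\le e\rho^k\,\E_0\phi$.
\item[(d)] With probability at least $1-N^{-10}$ over $\omega$, we have $\|R(\phi)\|_2\le N^{-5}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(b_U)_{|U|=u}$ be a unit vector. Each $\ell_{k,U}$ involves at most $p^{(k-u)/2}$ multi-indices, and different sets $U$ involve different ones. Given the visible coordinates, $\sum_Ub_U\ell_{k,U}$ is therefore a Gaussian polynomial of degree $k$ with second moment at most $d^{-k}k!\,p^{(k-u)/2}\bar c_k^2$. By Gaussian hypercontractivity~\cite{odonnell}, its conditional $L^\nu$ norm is at most $\nu^{k/2}$ times its conditional $L^2$ norm. With Lemma~\ref{LemCoef}(b) and $d\ge p/(2r)$, this gives
\begin{equation*}
\Big\|\sum_Ub_U\ell_{k,U}\Big\|_{L^\nu(P_0)}\le\Lambda:=\big(B\nu\sqrt{2rk_0}\big)^kp^{-(k+u)/4}.
\end{equation*}
Let $\nu'=\nu/(\nu-1)\le2$. By H\"older's inequality, every scalar function $f$ satisfies
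\begin{equation}
\label{EqnBessel}
\sum_{|U|=u}\big(\E_0[f\ell_{k,U}]\big)^2\le\Lambda^2\|f\|_{L^{\nu'}(P_0)}^2\le\Lambda^2\,\E_0f^2.
\end{equation}
Apply this to the entries of $\phi b$ and $\phi^Tb$ for unit vectors $b$. When $\E_0\phi=0$, it shows that $V\le\Lambda\sd_{P_0}(\phi)$ in Lemma~\ref{LemChaos}, which proves (a) and (b). For (c), use the first inequality in~\eqref{EqnBessel} and $\|\phi\|_{L^{\nu'}}\le(\E_0\phi)^{1-1/\nu}\le e\,\E_0\phi$.

For (d), let $L^>_v$ be the part of~\eqref{EqnL} with $|m|>k_0$, and let $v'$ be an independent copy of the hidden directions. In $L^2(P_0)$,
\begin{equation*}
|\langle L_v^>,L_{v'}^>\rangle|=\Big|\sum_{|m|>k_0}\E_0c_m^2\prod_{j\ge t}(v_j^Tv_j')^{m_j}\Big|\le\E_0L^2\cdot\max_{j\ge t}|v_j^Tv_j'|^{k_0}.
\end{equation*}
Moreover, $\E(v_j^Tv_j')^{2k_0}\le(2k_0/d)^{k_0}\le e^{-2k_0}$. For an entry $f$ of $\phi$, the Cauchy--Schwarz inequality gives
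\begin{equation*}
\E\langle f,L_v^>\rangle^2=\langle f\otimes f,\E[L_v^>\otimes L_v^>]\rangle\le4\big(\E\langle L_v^>,L_{v'}^>\rangle^2\big)^{1/2}\le4\sqrt r\,e^{-k_0}\,\E_0L^2.
\end{equation*}
For large $C_1$, Lemma~\ref{LemCoef}(c) bounds this by $N^{-22}$. Sum over the entries and apply Markov's inequality.
\end{proof}

\subsection{Completing the Proof}

Take $P'=P$ for a robust mean and $P'=P_\epsilon$ for a plain mean. Define the \emph{ideal answer} at iteration $t$ to be the part of the double sum in~\eqref{EqnExpand} in which $U$ is contained in block $t$. It depends only on $\phi$ and $v_1,\dots,v_t$. We claim that for a fixed statistic, it is valid with probability at least $1-CN^{-10}$ over $\omega$.

Subtracting a constant from $\phi$ shifts the true mean and the ideal answer equally. So assume $\E_0\phi=0$ and $\|\phi\|_2\le2$, and put $\tau=\sd_{P_0}(\phi)$. An omitted set $U$ meets a block after $t$, so $\ell_{k,U}$ involves only remote indices. For a plain mean, Lemma~\ref{LemCoef}(a) shows that nonzero omitted terms have $k\ge4$. For a robust mean, they have $k\ge2$ and $|U|\ge1$, hence $k+|U|\ge4$ by parity. Lemma~\ref{LemTerms} and Markov's inequality give, with probability at least $1-CN^{-10}$,
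\begin{equation}
\label{EqnIdeal}
\|\E_{P'}\phi-\text{ideal answer}\|_2\le C\rho^4\tau+N^{-5}\le\frac{\tau}{2\sqrt n}+N^{-5},\qquad\|\E_{P'}\phi\|_2\le C\rho\tau+N^{-5}.
\end{equation}
If $\tau\le1/N$, the answer is valid. Otherwise, choose a unit vector $b$ such that $\psi=\|\phi b\|_2^2/4$ or $\psi=\|\phi^Tb\|_2^2/4$ has $\E_0\psi=\tau^2/4$. By Lemma~\ref{LemTerms}(c) and (d), we have $\E_{P'}\psi\ge(1-C\rho)\tau^2/4-N^{-5}$ with probability at least $1-CN^{-10}$. Consequently,
\begin{equation*}
\sd_{P'}(\phi)^2\ge4\,\E_{P'}\psi-\|\E_{P'}\phi\|_2^2\ge\tau^2/4.
\end{equation*}
Together with~\eqref{EqnIdeal}, this proves the claim.

Fix the internal randomness of the method and run it on ideal answers. By induction, the statistics of iteration $t$ depend only on $v_1,\dots,v_{t-1}$, so the claim applies to them. There are at most $TN\le N^2$ statistics, so all ideal answers are valid with probability at least $1-CN^{-8}$. Our rule is to give the ideal answer when it is valid and the exact mean otherwise.

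The output $\thetahat$ of the ideal run is independent of $v_{T+1},\dots,v_r$. Let $\thetahat_>$ and $\theta^*_>$ be the restrictions of $\thetahat$ and $\theta^*$ to the corresponding blocks. The entries of $\theta^*_>$ have independent signs and magnitude at most $\|\theta^*_>\|_2/\sqrt d$. By Hoeffding's inequality, $\thetahat_>^T\theta^*_>\le\frac12\|\thetahat_>\|_2\|\theta^*_>\|_2$ with probability at least $1-e^{-d/8}$. In that case,~\eqref{EqnTailMass} gives
\begin{equation*}
\|\thetahat-\theta^*\|_2^2\ge\tfrac34\|\theta^*_>\|_2^2\ge\tfrac14q^{2T}.
\end{equation*}
The conclusion thus holds with probability at least $0.99$ for random $v_1,\dots,v_r$, and hence for some fixed choice. \qed

\section{Proof of Theorem~\ref{ThmPoly}}
\label{AppPoly}

We expand the mean of the estimator as a sum over graphs, show that every graph in the sum has a dense subgraph, and then bound the contribution of dense subgraphs by the norm of the estimator.

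\subsection{Reduction to Graphs}

Coordinates outside the blocks are independent of everything else, and we average them out. The group $O(d)^r$ acts on the blocks and preserves the joint law of the data $\bz$ and $\theta^*$. Averaging over the group preserves the degree bound and does not increase the risk, so we may assume that $\thetahat$ is equivariant. Its conditional risk is then the same for all $v_1,\dots,v_r$, and we fix these vectors from now on.

Fix $J>T$ and let $f=v_J^T\thetahat$. We will prove
\begin{equation}
\label{EqnGoal}
|\E f|\le p^{-\gamma/16}(\E f^2)^{1/2}.
\end{equation}
This implies $\E(f-\vartheta_J)^2\ge(1-p^{-\gamma/8})\vartheta_J^2$. Summing over $J$ and using~\eqref{EqnTailMass} then proves the theorem.

Let $\bar f(\bz)=\E f(\bz+\bz^0)$, where $\bz^0$ has independent centered Gaussian entries with the same variances as the data. This smoothing preserves equivariance of the estimator. Write $x_{ij}$ for block $j$ of the $i$th covariate vector. By the first fundamental theorem for the orthogonal group~\cite{weyl}, invariant polynomials of vectors are polynomials in their inner products. Hence $\bar f$ is a linear combination of monomials
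\begin{equation}
\label{EqnMono}
(x_{i_0J}^Tv_J)\prod(x_{ij}^Tx_{i'j})\prod y_i
\end{equation}
of degree at most $D$. Fix one such representation. Call each occurrence of an $x_{ij}$ or a $y_i$ in a monomial a \emph{slot}. It belongs to sample $i$, and its \emph{label} is $j$ or $y$, respectively. The slot paired with $v_J$ is the \emph{root}.

With $\Psi$ as in~\eqref{EqnGen}, the cumulant generating function of one observation exceeds that of its counterpart in $\bz^0$ by
\begin{equation*}
K=(S\vartheta)_1\,\xi_y\xi_1+\sum_j\log\Psi(\sqrt a\,\delta_j^T\xi).
\end{equation*}
Here $\xi_y$ is dual to $y$, and $\xi_j$ is dual to $v_j^Tx$. For a set of slots, let $\cum$ denote the derivative of $K$ at zero with respect to their labels. Since $\log\Psi$ is even and is $O(u^4)$, this is nonzero in only two cases:
\begin{enumerate}
\item[(i)] there are two slots, with labels $y$ and $1$;
\item[(ii)] the number of slots is even and at least $4$, and the labels lie in $\{j,j+1\}$ for some $j$.
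\end{enumerate}
For $k$ slots we have $|\cum|\le(Ck\lambda)^k$, because $|\zeta_j|\le\lambda$.

A \emph{diagram} $G$ is one of the monomials together with a partition of its slots into \emph{vertices}, each of type (i) or (ii) and contained in one sample. Its \emph{edges} are the pairs of slots joined by an inner product. Its weight $\wt(G)$ is the coefficient of the monomial times the product of $\cum$ over its vertices.

For every differential operator $\partial$ with constant coefficients,
\begin{equation}
\label{EqnOperator}
\E[\partial f]=\Big[\exp\Big(\sum_{i=1}^nK(\nabla_{z_i})\Big)\partial\bar f\Big](0).
\end{equation}
Applied to a monomial and evaluated at zero, the exponential sums over partitions of the slots into vertices. It multiplies by their cumulants, and it replaces slots with label $j$ by $v_j$ and slots with label $y$ by $1$. In particular,
\begin{equation}
\label{EqnMean}
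\E f=\sum_G\wt(G).
\end{equation}

\subsection{Dense Subgraphs}

A \emph{subgraph} $H$ consists of some vertices of a diagram, with all their labelled slots, and some of the edges between those slots. Its \emph{type} is its isomorphism class when sample indices and the root are forgotten. Let $b(H)$ and $e(H)$ be its numbers of vertices and edges. Let $|H|$ be its number of slots, with each vertex of type (i) counted as four, so that $b(H)\le|H|/4$. Call $H$ \emph{dense} if
\begin{equation*}
\ex(H):=e(H)-\Big(\frac12-\frac\gamma8\Big)|H|>0.
\end{equation*}

\begin{lemma}
\label{LemDense}
Every diagram has a dense subgraph.
\end{lemma}

\begin{proof}
Suppose $G$ has none. Give vertices of type (i) level $0$, and let the level of any other vertex be its least label. The numerical labels in a vertex of level $l$ are then $l$ or $l+1$. Let $G_l$ be the subgraph induced by the vertices of level at least $l$, and let $k_l$ be its number of slots.

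For $1\le l\le J-1$, the subgraph $G_l$ contains the root, and $k_l=|G_l|$ is even. The number of its slots not covered by its own edges is $k_l-2e(G_l)\ge\gamma k_l/4$. This number is even and includes the root, so at least half of these slots are not the root. Each such slot is joined to a slot with the same label in a vertex outside $G_l$, and that vertex must have level $l-1$. Hence $k_{l-1}\ge(1+\gamma/8)k_l$. It follows that $k_0\ge4(1+\gamma/8)^{J-1}>D$, a contradiction.
\end{proof}

\begin{lemma}
\label{LemMobius}
There are numbers $\mu(H)$, depending only on the type of $H$, such that $\sum_{H\subseteq G}\mu(H)=1$ for every diagram $G$. They satisfy $|\mu(H)|\le2^{|H|}$ and vanish unless $H$ is dense.
\end{lemma}

\begin{proof}
Let $\mu(H)$ be the sum of $(-1)^{|\mathcal A|+1}$ over nonempty families $\mathcal A$ of minimal dense subgraphs whose union is $H$. By inclusion--exclusion, $\sum_{H\subseteq H'}\mu(H)$ is $1$ if $H'$ has a dense subgraph, and $0$ otherwise. Lemma~\ref{LemDense} now gives the identity. Subgraphs form a distributive lattice, whose M\"obius function takes values in $\{0,\pm1\}$. By inversion, $|\mu(H)|$ is at most the number of subgraphs of $H$, which is at most $2^{|H|}$.

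Finally, let $H$ be dense and let $H'\not\subseteq H$ be minimal dense. Then $\ex(H\cap H')\le0$, so
\begin{equation*}
\ex(H\cup H')=\ex(H)+\ex(H')-\ex(H\cap H')>0.
\end{equation*}
By induction, every nonempty union of minimal dense subgraphs is dense.
\end{proof}

\subsection{Subgraph Counts as Derivatives}

Let $\emb(H,G)$ count the injections from the slots of $H$ to the slots of $G$ that preserve labels, map each vertex onto a vertex, and map edges to edges. Put $X=D\kappa r/\epsilon\ge8$.

\begin{lemma}
\label{LemCount}
For every dense type $H$ with at most $D$ slots,
\begin{equation*}
\Big|\sum_G\wt(G)\emb(H,G)\Big|\le\big(X^Cp^{-\gamma/16}\big)^{|H|}(\E f^2)^{1/2}.
\end{equation*}
\end{lemma}

\begin{proof}
Extend each $v_j$ to an orthonormal basis of its block. Let $\mathbf i$ assign a sample index to each vertex of $H$. Let $\mathbf u$ assign to each edge with label $j$ a basis vector of block $j$ other than $v_j$, with distinct edges receiving distinct vectors. There are $n^{b(H)}$ choices of $\mathbf i$, and at least $(d-D)^{e(H)}\ge(p/4r)^{e(H)}$ choices of $\mathbf u$.

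Let $\partial_{\mathbf i,\mathbf u}$ take one derivative for each slot of $H$, in the sample assigned to its vertex. A slot on an edge of $H$ uses the direction assigned to that edge. Any other slot uses the direction $v_j$ or $y$, according to its label. Write $\cum(H)$ for the product of $\cum$ over the vertices of $H$. We claim that for every $\mathbf u$,
\begin{equation}
\label{EqnKey}
\sum_G\wt(G)\emb(H,G)=\cum(H)\sum_{\mathbf i}\E[\partial_{\mathbf i,\mathbf u}f].
\end{equation}
To see this, apply~\eqref{EqnOperator} to a monomial~\eqref{EqnMono}. The derivatives, summed over $\mathbf i$, produce all label-preserving injections of the slots of $H$ that send each vertex into a single sample. They replace the image slots by the chosen directions. The exponential then partitions the remaining slots into vertices and replaces them by $v_j$ or $1$. By orthonormality, the resulting product equals $1$ if every edge of $H$ is sent to an edge of the monomial, and $0$ otherwise. The surviving terms are exactly the pairs of a diagram and an embedding, which proves~\eqref{EqnKey}.

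The clean covariance of $(x,y)$ has inverse of norm at most $\kappa+2\le2\kappa$. Hence we may write $\bz=\bz'+(2\kappa)^{-1/2}Z$, where $Z$ is standard Gaussian and independent of $\bz'$. In our basis, integration by parts gives $\E[fh_\alpha(Z)]=(2\kappa)^{-|\alpha|/2}\E[\partial^\alpha f]/\sqrt{\alpha!}$. If $H$ has $k$ slots, each $\partial_{\mathbf i,\mathbf u}$ equals some $\partial^\alpha$ with $|\alpha|=k$, and each $\alpha$ arises at most $k!$ times. Bessel's inequality yields
\begin{equation*}
\sum_{\mathbf i,\mathbf u}\big(\E[\partial_{\mathbf i,\mathbf u}f]\big)^2\le(k!)^2(2\kappa)^k\,\E f^2.
\end{equation*}
Average~\eqref{EqnKey} over $\mathbf u$ and apply the Cauchy--Schwarz inequality. Its absolute value is at most
\begin{equation*}
(Ck\lambda)^k\,k!\,(2\kappa)^{k/2}\Big(n^{b(H)}(4r/p)^{e(H)}\Big)^{1/2}(\E f^2)^{1/2}.
\end{equation*}
We have $n^{b(H)}\le p^{(1/2-\gamma/4)|H|}$, so density gives $n^{b(H)}p^{-e(H)}\le p^{-\gamma|H|/8}$. Since $k\le\min\{D,|H|\}$, the remaining factors are at most $X^{C|H|}$.
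\end{proof}

A diagram $G$ has $\emb(H,G)/\emb(H,H)$ subgraphs of type $H$. By~\eqref{EqnMean} and Lemma~\ref{LemMobius},
\begin{equation*}
\E f=\sum_{\text{dense types }H}\frac{\mu(H)}{\emb(H,H)}\sum_G\wt(G)\emb(H,G).
\end{equation*}
A type is specified by a partition, a labelling, and a partial matching of at most $D$ slots. So there are at most $X^{Ck}$ types with $|H|=k$, and Lemma~\ref{LemCount} gives
\begin{equation*}
|\E f|\le(\E f^2)^{1/2}\sum_{k\ge4}\big(X^Cp^{-\gamma/16}\big)^k.
\end{equation*}
For small $c$, the hypothesis $X\le p^{c\gamma}$ implies $2\le X^C\le p^{\gamma/32}$. The sum is then at most $2p^{-\gamma/8}\le p^{-\gamma/16}$, which proves~\eqref{EqnGoal}. \qed

\section{Proofs of the Remaining Results}
\label{AppRest}

\subsection{Proof of Proposition~\ref{PropUpper}}

The zero estimator has error at most $1$, so we may assume that the terms involving $C$ in the claimed bounds are at most $1$. All statistics below are quadratic in $z$. We set them to zero when $\|z\|_2>Cn\kappa$ and rescale them. Truncation changes their means and covariances under $P$ by exponentially small amounts. The term $1/N$ remains negligible after rescaling, because $N\ge(n\kappa)^C$.

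For (a), a plain mean of $zz^T$ has spectral error $\Delta\le C\sqrt{p/n}$. For (b), the flattened matrix $zz^T$ has covariance of norm at most $C$ under $P$. A robust mean therefore has Frobenius error $\Delta\le C(\sqrt\epsilon+p/\sqrt n)$. In both cases we obtain estimates $\widehat\Sigma$ and $\widehat b$ of $\Sigma$ and $\Sigma\theta^*$ with error at most $\Delta\le1/(2\kappa)$. The Newton step from zero satisfies $\|\widehat\Sigma^{-1}\widehat b-\theta^*\|_2\le4\kappa\Delta$.

For (c), let $\Delta=\sqrt\epsilon+\sqrt{p/n}$ and $u_t=\theta_t-\theta^*$. A robust mean of $x(x^T\theta_t-y)$ equals $\Sigma u_t+\xi_t$, where $\|\xi_t\|_2\le C\Delta(1+\|u_t\|_2)$. Starting from $\theta_{-1}=\theta_0=0$, run Polyak's heavy ball iteration
\begin{equation*}
\theta_{t+1}=\theta_t-(1+q)^2(\Sigma u_t+\xi_t)+q^2(\theta_t-\theta_{t-1}).
\end{equation*}
The symmetric matrix $A=((1+q^2)I-(1+q)^2\Sigma)/(2q)$ has norm at most $1$. In terms of the Chebyshev polynomials $U_k$ of the second kind,
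\begin{equation*}
u_t=q^t\big(U_t(A)-qU_{t-1}(A)\big)u_0-(1+q)^2\sum_{k<t}q^kU_k(A)\xi_{t-1-k}.
\end{equation*}
Since $\|U_k(A)\|_2\le k+1$ and $(1+q)^2/(1-q)^2=\kappa$, we obtain $\|u_t\|_2\le(2t+1)q^t+\kappa\max_{k<t}\|\xi_k\|_2$. The first term is at most $2\sqrt\kappa$. Induction then gives $\|u_t\|_2\le3\sqrt\kappa$ and $\|\xi_t\|_2\le C\Delta\sqrt\kappa$, and the bound follows. \qed

\subsection{Proof of Corollary~\ref{CorLogistic}}

Take linear data with $\sigma=N^{-3}$, and draw a label that equals $1$ with probability $1/(1+e^{-y})$. The resulting clean law is within total variation distance $N^{-3}$ of the logistic model. The resulting contaminated law is equally close to a Huber contamination of that model.

Given a method for logistic regression, replace each of its statistics by the conditional expectation given the linear observation. This gives a method for linear regression. Conditioning preserves means and does not increase the variance terms in~\eqref{EqnRobust} and~\eqref{EqnPlain}. Passing to the exact logistic model changes means and tolerances by $O(N^{-3/2})$. Hence answers that are valid for the linear method with budget $2N$ are valid for the logistic method with budget $N$, and Theorem~\ref{ThmIter} applies. \qed

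\subsection{Proof of Corollary~\ref{CorLow}}

Apply Theorem~\ref{ThmPoly} with $\gamma=\frac12$, $D=p^{c'}$, and $T=\lceil\log D/\log(17/16)\rceil$. Since $\kappa=r^2$, all entries of $\vartheta$ are of order $r^{-1/2}$. Thus $\sum_{j\le T}\vartheta_j^2=O(T/r)=o(1)$, which proves the lower bound.

For the upper bound, we use the following result~\cite{dl,dkp}. Given $n'$ samples from an $\epsilon$-contaminated distribution on $\real^p$ with clean covariance $\Gamma$, and for small $\epsilon$ and $p/n'$, a polynomial-time estimator finds the mean with error at most $C\|\Gamma\|_2^{1/2}(\sqrt\epsilon+\sqrt{p/n'})$, with probability at least $1-1/p$. Split the data into $T'=\lceil\log^3p\rceil$ batches, and run the iteration of Proposition~\ref{PropUpper}(c) with one batch per step. With probability $1-o(1)$, the error is at most
\begin{equation*}
(2T'+1)e^{-2T'/r}+C\kappa^{3/2}\Big(\kappa^{-2}+\sqrt{pT'/n}\Big)=o(1).
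\end{equation*}
Projecting the output onto the unit ball gives the bound in mean square. \qed

\end{document}
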